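\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xb}{\mathbf{x}}

\title{A Short Proof of the Asymptotic Optimality of Projected Inventory Level Policies for Lost Sales Systems with Large Leadtime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider long-run average cost in a periodic review lost sales system with a deterministic leadtime and i.i.d.\ demand. Moradi, Arts, and Drent (2025) bound the large-leadtime optimality gap of the best projected inventory level (PIL) policy by a constant that does not depend on the lost sales penalty. They deduce asymptotic optimality when the leadtime and then the penalty tend to infinity. We give a short, elementary proof of their theorem in a stronger form: if the holding cost is positive and demand is non-constant with finite mean, the limiting gap is zero for every penalty. The proof tracks the largest deviation so far between the cumulative orders of a PIL policy and those of a constant order policy. It needs no relative value function, no heavy traffic analysis, and no stationary distribution for the PIL policy.

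\medskip\noindent
\textbf{Key words:} Lost Sales, Asymptotic Optimality, Lindley Recursion, Inventory
\end{abstract}

\section{Introduction}

Inventory systems that lose unmet demand are hard to control once orders take time to arrive. An optimal order depends on every outstanding order, so dynamic programming is out of reach for all but short leadtimes. Much of the literature therefore looks for simple policies that become optimal in a limiting regime. \citet{BV11} and \citet{GRW21} survey this work.

\citet{Huh09} prove that base-stock policies become optimal as the lost sales penalty grows, under conditions on the demand distribution. \citet{Gold16} prove that constant order policies become optimal as the leadtime grows, and \citet{XG16} show that this convergence is exponentially fast. \citet{JA24} propose the projected inventory level (PIL) policy, which chooses each order so that the expected stock on its arrival equals a target. They establish its optimality for large penalties under tail conditions, and for large leadtimes when demand is exponential.

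\citet{MAD25} treat large leadtimes for general demand. Their main theorem says that the limiting optimality gap of the best PIL policy is bounded uniformly in the penalty, and that the limiting cost ratio tends to one as the penalty grows. The theorem was stated for demand with a finite second moment; the revised version of their paper assumes a finite third moment. The proof solves a Wiener--Hopf equation for the relative value function of a constant order policy, estimates the solution through ladder heights in heavy traffic, and performs a policy improvement step.

Two later papers obtain optimality at a fixed penalty. \citet{MDAD26} prove it for a projection policy in dual sourcing when demand has finite variance, and indicate how their method extends to PIL policies. They construct a unique invariant distribution for the pipeline and then derive a contraction inequality from a coupling with constant regular orders. According to \citet{TX26}, a preprint of \citet{YGJ26} reports an exponential large-leadtime guarantee for PIL policies. We know that preprint only from this description and cannot compare its assumptions or proof with ours. We therefore claim no priority for the vanishing of the gap or for its exponential rate.

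Our contribution is a short and self-contained proof. For a positive holding cost and non-constant i.i.d.\ demand with finite mean, we show the following.
\begin{enumerate}
\item Each PIL policy is matched by a constant order policy with the same long-run mean stock. Their cost-rates differ by at most an explicit quantity, which decays exponentially in the leadtime when the target and the costs are fixed.
\item For every fixed penalty, the optimality gap of the best PIL policy tends to zero as the leadtime grows. This gives both parts of the main theorem of \citet{MAD25}.
\end{enumerate}

The argument rests on one observation. In Lindley's formula for the stock, the current cumulative order stands outside a maximum and all earlier cumulative orders stand inside it. Hence the deviation between the cumulative orders of the two policies can exceed its previous record by at most the difference between their projected stocks. For a long leadtime that difference is small. Since the cost-rate depends only on the mean stock and the order rate, we never have to show that individual orders converge. The underlying principle, that a monotone map commuting with translations is nonexpansive in the supremum norm, is classical \citep{CT80}. The use of constant orders as a benchmark for PIL policies is due to \citet{JA24}.

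Section~\ref{sec:model} describes the model and states the main result. Section~\ref{sec:proof} proves it, and Section~\ref{sec:conclusion} discusses its scope. The three supporting lemmas are proved in the Appendix.

\section{Model and main result}\label{sec:model}

\subsection{Model}

We use the notation of \citet{MAD25}. The demands $D_0,D_1,\dots$ are independent copies of a non-negative random variable $D$ with mean $\mu_D$. Holding a unit for one period costs $h$, and losing a sale costs $p\geq0$. Throughout the paper we assume that
\begin{equation}\label{eq:assumption}
h>0,\qquad \mu_D<\infty,\qquad D\text{ is not almost surely constant.}
\end{equation}
In particular $\mu_D>0$. For any sequence we write $D_{[a,b]}:=\sum_{t=a}^bD_t$, with empty sums equal to zero.

Let $L\in\N_0$ be the leadtime, $q_t\geq0$ the order that arrives in period $t$, and $J_t$ the stock just before it arrives. The stock available to meet $D_t$ is $I_t:=J_t+q_t$. The next stock level and the cost of period $t$ are
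\begin{equation}\label{eq:dynamics}
J_{t+1}=(I_t-D_t)^+,\qquad c_t=h(I_t-D_t)^++p(D_t-I_t)^+.
\end{equation}
Initially $J_0=0$, and $q_0,\dots,q_{L-1}$ are arbitrary non-negative constants.

A policy $\pi$ chooses $q_{t+L}$, before $D_t$ is seen, as a measurable function of $t$ and the state $\xb_t=(J_t,q_t,\dots,q_{t+L-1})$. Its cost-rate and the optimal cost-rate are
\[
\C(\pi)=\C(\pi\mid p,L):=\limsup_{T\to\infty}\frac{\E[c_{[L,T]}]}{T-L+1},
\qquad \C^*(p,L):=\inf_\pi\C(\pi\mid p,L).
\]
The constant order policy with quantity $r\in[0,\mu_D)$ and the PIL policy with target $\xi\geq0$ are
\[
C_r(\xb_t):=r,\qquad P_\xi(\xb_t):=\bigl(\xi-\E[J_{t+L}\mid\xb_t]\bigr)^+.
\]

Let $\F_t:=\sigma(D_0,\dots,D_{t-1})$ and $\E_t[\,\cdot\,]:=\E[\,\cdot\mid\F_t]$. Under any policy, $J_t$ and $q_0,\dots,q_{t+L}$ are $\F_t$-measurable. Moreover $\E[J_{t+L}\mid\xb_t]=\E_t[J_{t+L}]$, because $J_{t+L}$ is a function of $\xb_t$ and $D_t,\dots,D_{t+L-1}$.

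\subsection{Main result}

For $p\geq0$, let
\[
\xi_p\in\operatorname*{arg\,min}_{\xi\geq0}\ \lim_{L\to\infty}\C(P_\xi\mid p,L),
\qquad
r_p\in\operatorname*{arg\,min}_{r\in[0,\mu_D)}\ \C(C_r).
\]
The proof will show that these limits and minimizers exist, and that $\C(C_r)$ does not depend on $L$.

\begin{theorem}\label{thm:main}
Suppose that $h>0$ and that demand is non-constant with finite mean.
\begin{enumerate}
\item For every $p\geq0$,
\[
\lim_{L\to\infty}\C(P_{\xi_p})-\C(C_{r_p})
=\lim_{L\to\infty}\bigl(\C(P_{\xi_p})-\C^*(p,L)\bigr)=0.
\]
\item For every $p>0$,
\[
\lim_{L\to\infty}\frac{\C(P_{\xi_p})}{\C^*(p,L)}=1.
\]
\end{enumerate}
\end{theorem}

Theorem~1 of \citet{MAD25} asserts, for demand with finite positive variance, that the limit in part~1 is below a constant $M$ for all $p\geq0$, and that the limit in part~2 tends to one as $p\to\infty$. Both assertions follow at once, with any $M>0$. The condition $h>0$ is implicit in their statement, since $r_p$ does not exist when $h=0<p$.

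\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We use two identities that hold under every policy. Iterating \eqref{eq:dynamics} from $J_0=0$ gives the formula of \citet{L52},
\begin{equation}\label{eq:lindley}
J_t=\max_{0\leq k\leq t}\bigl(q_{[t-k,t-1]}-D_{[t-k,t-1]}\bigr).
\end{equation}
Since $(D_t-I_t)^+=J_{t+1}+D_t-I_t$, the cost of a period is
\begin{equation}\label{eq:cost}
c_t=(h+p)(I_{t+1}-q_{t+1})+p(D_t-I_t).
\end{equation}
By \eqref{eq:cost}, two policies with the same limiting mean stock can differ in cost-rate only through their order rates. Sections~\ref{sec:cop} and~\ref{sec:pil} identify the mean stocks of the two policies. Section~\ref{sec:difference} compares their order rates by means of \eqref{eq:lindley}.

\subsection{Constant order policies}\label{sec:cop}

For $r\in[0,\mu_D]$, let
\begin{equation}\label{eq:W}
W_t:=\max_{0\leq k\leq t}\bigl(kr-D_{[t-k,t-1]}\bigr)
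\end{equation}
be the stock, before delivery, of a system that receives $r$ in every period. Its mean
\[
w_t(r):=\E[W_t]=\E\Bigl[\max_{0\leq k\leq t}\bigl(kr-D_{[1,k]}\bigr)\Bigr]
\]
is non-decreasing in $t$. Define
\[
w(r):=\lim_{t\to\infty}w_t(r),\qquad \zeta(r):=r+w(r).
\]
The first lemma collects standard facts about the single-server queue \citep[see][Section~2.2]{XG16}.

\begin{lemma}\label{lem:queue}
Assume \eqref{eq:assumption}.
\begin{enumerate}[(a)]
\item For each $r\in[0,\mu_D)$, $w(r)$ is finite and $w_t(r)\to w(r)$ exponentially fast.
\item The function $w$ is continuous on $[0,\mu_D)$, and $w(r)\uparrow w(\mu_D)=\infty$ as $r\uparrow\mu_D$. The map $\zeta$ is a bijection from $[0,\mu_D)$ onto $[0,\infty)$.
\item For every $r\in[0,\mu_D)$ and every $L$, $\C(C_r)=hw(r)+p(\mu_D-r)$.
\end{enumerate}
\end{lemma}

Parts (b) and (c) show that $r_p$ exists. The second lemma is the asymptotic optimality of constant orders, which \citet{MAD25} also invoke. We include a proof to keep the paper self-contained.

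\begin{lemma}[\citealp{Gold16,XG16}]\label{lem:opt}
Under \eqref{eq:assumption}, $\lim_{L\to\infty}\C^*(p,L)=\C(C_{r_p})$ for every $p\geq0$.
\end{lemma}

\subsection{Inventory dynamics under PIL policies}\label{sec:pil}

A PIL policy that can meet its target initially can meet it in every period \citep[Lemma~1]{JA24}. We need a variant that allows an arbitrary initial pipeline.

\begin{lemma}\label{lem:target}
Assume \eqref{eq:assumption}, and fix $L\in\N_0$ and $\xi\geq0$. Under $P_\xi$ we have $\E_{t-L}[I_t]\geq\xi$ for all $t\geq L$, and $\E[I_t]\to\xi$ as $t\to\infty$.
\end{lemma}

\subsection{Cost-rate difference between the two policies}\label{sec:difference}

The next theorem is the core of the proof.

\begin{theorem}\label{thm:compare}
Under \eqref{eq:assumption}, for every $L\in\N_0$, $p\geq0$, and $r\in[0,\mu_D)$,
\[
\bigl|\C(P_{\zeta(r)})-\C(C_r)\bigr|\leq2(h+p)\bigl(w(r)-w_L(r)\bigr).
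\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Write $w=w(r)$, $w_L=w_L(r)$, and $\xi=r+w$. Run $P_\xi$ on the same demands that define $W_t$. Its orders are at most $\xi$, so all variables below are integrable. For $t\geq-1$ let
\[
\Delta_t:=\sum_{s=0}^t(q_s-r),\qquad N_t:=\max_{-1\leq s\leq t}|\Delta_s|.
\]

\emph{Step 1: growth of $N_t$.} Let $t\geq L$. Add $q_t$ to \eqref{eq:lindley} and substitute $q_{[t-k,t]}=(k+1)r+\Delta_t-\Delta_{t-k-1}$ to get
\[
I_t-r-\Delta_t=\max_{0\leq k\leq t}\bigl(kr-D_{[t-k,t-1]}-\Delta_{t-k-1}\bigr).
\]
Each term of this maximum is within $N_{t-1}$ of the corresponding term in \eqref{eq:W}. Therefore
\[
|I_t-r-W_t-\Delta_t|\leq N_{t-1}.
\]
Let $e_t:=\E_{t-L}[I_t-r-W_t]$. Both $\Delta_t$ and $N_{t-1}$ are $\F_{t-L}$-measurable, so conditioning gives $|e_t-\Delta_t|\leq N_{t-1}$. Hence
\begin{equation}\label{eq:key}
N_t\leq N_{t-1}+|e_t|.
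\end{equation}

\emph{Step 2: size of $e_t$.} The terms with $k\leq L$ in \eqref{eq:W} involve only $D_{t-L},\dots,D_{t-1}$, which are independent of $\F_{t-L}$. Thus $\E_{t-L}[W_t]\geq w_L$. Together with Lemma~\ref{lem:target}, this shows that all three brackets in
\[
e_t=\bigl(\E_{t-L}[I_t]-\xi\bigr)+\bigl(w-w_L\bigr)-\bigl(\E_{t-L}[W_t]-w_L\bigr)
\]
are non-negative. As $\E[W_t]\leq w$, we obtain
\[
\E|e_t|\leq\E[I_t]-\xi+2(w-w_L).
\]
Now sum \eqref{eq:key} over $t=L,\dots,T$. Since $N_{L-1}$ is a constant and $\E[I_t]\to\xi$,
\begin{equation}\label{eq:rate}
\limsup_{T\to\infty}\frac{\E|\Delta_T|}{T}
\leq\limsup_{T\to\infty}\frac{\E[N_T]}{T}\leq2(w-w_L).
\end{equation}

\emph{Step 3: cost.} Take expectations in \eqref{eq:cost} and use $\E[I_t]\to r+w$. As $t\to\infty$,
\[
\E[c_t]=hw+p(\mu_D-r)-(h+p)\,\E[q_{t+1}-r]+o(1).
\]
Summing and applying Lemma~\ref{lem:queue}(c) yields
\[
\E[c_{[L,T]}]=(T-L+1)\,\C(C_r)-(h+p)\,\E[\Delta_{T+1}]+o(T).
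\]
Divide by $T-L+1$ and apply \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem~\ref{thm:compare} and Lemma~\ref{lem:queue}(a),
\[
\lim_{L\to\infty}\C(P_{\zeta(r)})=\C(C_r)\qquad\text{for all }r\in[0,\mu_D).
\]
By Lemma~\ref{lem:queue}(b), every target $\xi\geq0$ equals $\zeta(r)$ for exactly one $r$. So $\lim_{L\to\infty}\C(P_\xi)$ exists for every $\xi$, and its minimizers are precisely the images under $\zeta$ of the minimizers of $\C(C_r)$. With Lemma~\ref{lem:opt} this gives
\[
\lim_{L\to\infty}\C(P_{\xi_p})=\C(C_{r_p})=\lim_{L\to\infty}\C^*(p,L),
\]
which is part~1. For $p>0$ the common limit is at least $p(\mu_D-r_p)>0$, and part~2 follows.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Under \eqref{eq:assumption}, inequality \eqref{eq:key} transfers the large-leadtime optimality of constant order policies to PIL policies at every penalty. It also identifies the asymptotically optimal target as $r_p+w(r_p)$, the mean stock after delivery under a best constant order policy.

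The bound in Theorem~\ref{thm:compare} holds at every leadtime, but for fixed $L$ it is not uniform in $p$. On the way to their main theorem, \citet[Theorem~4]{MAD25} give a bound for a particular target that is uniform in both $p$ and $L$, assuming a finite third moment in the revised version. Our proof bypasses that intermediate bound and does not reprove it. Nor does it address their question about the regime in which $L$ and $p$ grow at the same rate.

\appendix

\section{Proof of Lemma \ref{lem:queue}}

(a) The function $\theta\mapsto\E[e^{\theta(r-D)}]$ equals one at $\theta=0$ and has right derivative $r-\mu_D<0$ there. Choose $\theta>0$ with $\gamma:=\E[e^{\theta(r-D)}]<1$. Since $x^+\leq e^{\theta x}/\theta$, for every constant $a$,
\begin{equation}\label{eq:chernoff}
\E\bigl[(a+kr-D_{[1,k]})^+\bigr]\leq e^{\theta a}\gamma^k/\theta.
\end{equation}
Taking $a=0$ gives $w_t(r)\leq w(r)\leq w_t(r)+\sum_{k>t}\gamma^k/\theta$.

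(b) Each $w_t$ is continuous, convex, non-decreasing, and zero at $r=0$. Hence $w=\sup_tw_t$ is convex, non-decreasing, and zero at $r=0$, and $w(r)\uparrow w(\mu_D)$ as $r\uparrow\mu_D$. Being also finite on $[0,\mu_D)$, it is continuous there. A random walk whose i.i.d.\ increments are non-constant with mean zero has supremum $+\infty$ almost surely \citep[Theorem~VIII.2.4]{A03}, so $w(\mu_D)=\infty$. Thus $\zeta$ increases continuously and strictly from $0$ to $\infty$.

(c) Apply \eqref{eq:lindley} under $C_r$ with $t\geq L$. The maximum over $k\leq t-L$ is non-negative and has mean $w_{t-L}(r)$. Every other term is at most $q_{[0,L-1]}+(t-L)r-D_{[L,t-1]}$, whose positive part has mean tending to zero by \eqref{eq:chernoff}. Hence $\E[J_t]\to w(r)$ and $\E[I_t]\to r+w(r)$. By \eqref{eq:cost}, $\E[c_t]\to hw(r)+p(\mu_D-r)$. \qed

\section{Proof of Lemma \ref{lem:opt}}

We follow the convexity argument of \citet{XG16}, with time averages in place of their stationary pipeline vector. Fix $L\geq1$ and a policy with finite cost-rate. Its orders are integrable because $c_t\geq h(q_t-D_t)$. The function
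\[
f(y):=\E\Bigl[\max_{0\leq k\leq L}\bigl(y_{[1,k]}-D_{[1,k]}\bigr)\Bigr],\qquad y\in\R_+^L,
\]
is convex and non-decreasing, with $f(r,\dots,r)=w_L(r)$. For $t\geq L$, the vector $(q_t,\dots,q_{t-L+1})$ is $\F_{t-L}$-measurable and so independent of $(D_t,\dots,D_{t-L+1})$. Keeping only the terms $k\leq L$ in \eqref{eq:lindley} therefore gives
\[
\E[J_{t+1}]\geq\E[f(q_t,\dots,q_{t-L+1})].
\]
Take $T\geq2L$, and put $n:=T-L+1$ and $\rho:=\min\{\mu_D,\E[q_{[L,T-L]}]/n\}$. Each coordinate of $n^{-1}\sum_{t=L}^T\E[(q_t,\dots,q_{t-L+1})]$ is at least $\rho$. By Jensen's inequality and the monotonicity of $f$,
\[
\frac1n\sum_{t=L}^T\E[J_{t+1}]\geq w_L(\rho).
\]
The total demand lost in periods $L,\dots,T$ is at least $(D_{[L,T-L]}-q_{[0,T-L]})^+$. Its mean is therefore at least $n(\mu_D-\rho)-L\mu_D-q_{[0,L-1]}$. Adding holding and penalty costs and letting $T\to\infty$, we find
\[
\min_{0\leq r\leq\mu_D}\bigl\{hw_L(r)+p(\mu_D-r)\bigr\}\leq\C^*(p,L)\leq\C(C_{r_p}).
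\]
Finally, let $c<\C(C_{r_p})$. The sets $\{r\in[0,\mu_D]:hw_L(r)+p(\mu_D-r)\leq c\}$ are compact and decrease with $L$. Their intersection is empty by Lemma~\ref{lem:queue}(b) and (c). So they are empty for all large $L$, and then $\C^*(p,L)>c$. \qed

\section{Proof of Lemma \ref{lem:target}}

Let $Q_t:=q_{[0,t]}$, and let $X_t:=Q_{t-1}-J_t=Q_t-I_t$ be the total sales before period $t$. Both sequences are non-negative and non-decreasing, and \eqref{eq:dynamics} becomes
\begin{equation}\label{eq:sales}
X_{t+1}=\min\{X_t+D_t,\;Q_t\}.
\end{equation}
For $t\geq L$, apply \eqref{eq:sales} $L$ times and integrate out $D_{t-L},\dots,D_{t-1}$. This gives
\[
\hat X_t:=\E_{t-L}[X_t]=\phi(X_{t-L},Q_{t-L},\dots,Q_{t-1}),
\]
where $\phi$ is non-decreasing in each argument and does not depend on $t$. Hence $\hat X_t$ is non-decreasing in $t$. The PIL rule reads $Q_t=\max\{Q_{t-1},\xi+\hat X_t\}$, so by induction $Q_t=\max\{Q_{L-1},\xi+\hat X_t\}$. Consequently
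\[
\E_{t-L}[I_t]=Q_t-\hat X_t=\max\{\xi,\;Q_{L-1}-\hat X_t\}\geq\xi.
\]
Induction on \eqref{eq:sales} also gives $X_t\geq\min\{Q_{L-1},D_{[L,t-1]}\}$ for $t\geq L$. By Jensen's inequality,
\[
0\leq\E[I_t]-\xi\leq\E\bigl[(Q_{L-1}-X_t)^+\bigr]\leq\E\bigl[(Q_{L-1}-D_{[L,t-1]})^+\bigr].
\]
The right side tends to zero by bounded convergence, because $Q_{L-1}$ is a constant and $D_{[L,t-1]}\to\infty$ almost surely. \qed

\end{document}
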